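# AN EQUILIBRIUM MEASURE SETS THE INFORMATION ORDER OF SELECTIVE PREFERENCE FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a preference be learned when every annotator has a private, unobserved reluctance to answer? With a prompt that shifts response log-odds by an adjustable amount, it can. We allow any joint law of judgment and reluctance, with no lower bound on response probabilities. A single sequential rule identifies the sign of the preference on this whole class. At small gaps it matches the instance-wise lower bound up to a constant factor and a confidence-independent term. We then compute its cost at gap $\Delta$. Place a unit electrostatic charge on the support of the reluctance together with the mirror image of the range of prompt strengths. If a fraction $\omega$ settles on the mirrored range, the sample complexity for regular reluctance laws is $\Delta^{-2/\omega+o(1)}\log(1/\delta)$. Every real order from two upward occurs, and a Gaussian random intercept makes the cost superpolynomial. For reluctance spread over an interval, we determine the least number of protocols up to an additive constant, and the exact trade-off between that number and the information order.

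## 1 INTRODUCTION

Annotators who skip a comparison are not a random sample, and a stronger prompt changes who answers. Anonymous (2027), our source paper, showed that such protocols can change the *information order*: the power of the gap $\Delta$ in the KL information available for the decision. In that model, annotators with the same judgment share one response logit, and two valid protocols give order two. The source proves lower bounds only, and it treats violations of sharing only when they vanish with $\Delta$. Unobserved differences between annotators produce a violation of fixed size, because an average of differently shifted logistic curves is not a shifted logistic curve.

We treat unrestricted heterogeneity in three steps. *First*, we construct one rule that is correct for every population and attains the order of the lower bound. *Second*, we identify that order as $2/\omega$, where $\omega$ is a share of equilibrium charge determined by the support of the actual population. The rule is not told this support. When reluctance is spread over an interval, even knowing its entire distribution would not improve the order. *Third*, we count protocols. A population with $K$ reluctance types per score needs exactly $2K$ protocols. A continuum of types defeats every fixed finite library. Libraries of size proportional to $\log(1/\Delta)$ pass through three phases: impossibility, a continuously decreasing order, and saturation.

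The tools have long histories. Convex duality for linear functionals, one-sided inference on unseen mass, and power laws for analytic continuation are all established (Donoho & Liu, 1991; Mao & Lindsay, 2007; Grabovsky & Hovsepyan, 2018). The contribution is the exact instance-wise order, its attainment with no prior restriction on the population, and the protocol phase diagram. Appendix A compares these with the closest earlier results.

## 2 COMPLETE EXPERIMENT AND AN ATTAINING RULE

Let $\mathcal Y\subset[0,1]$ be a set of $J$ scores containing $0$ and $1$, and fix a neutral level $\bar y\in(0,1)$. An annotator has a judgment $Y\in\mathcal Y$ and a *reluctance* $X\in(0,\infty)$. A protocol with intercept $a$ has *strength* $s=e^a$ in a window $W=[s_-,s_+]$, where $0<s_-<s_+$. With $\sigma$ the logistic function, the annotator reports $Y$ with probability

$$\sigma(a-\log X)=\frac{s}{s+X},$$

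and otherwise produces the observed symbol $\perp$. Each round draws a fresh annotator, and $X$ is never observed.

The class $\mathcal M$ consists of **all** laws $P$ of $(Y,X)$. The decision is the sign of $\theta(P)=\mathbb E_PY-\bar y$. After recoding the scores, the exactly valid model of the source is the case where $Y$ is an exponential tilt and $-\log X$ is a polynomial in $Y$.

The complete law $P^s$ under protocol $s$ is determined by

$$R_P(y,s)=\mathbb E_P\Big[\mathbf 1\{Y=y\}\frac{s}{s+X}\Big].$$

A *library* is a nonempty compact set $A\subseteq W$. The norm $\|\cdot\|_A$ is the supremum over scores and over $s\in A$. Let $\overline{\mathcal M}$ also allow $X\in\{0,\infty\}$. For $\theta(P)\ne0$, define the alias radius and the characteristic information by

$$d_A(P)=\min_{\substack{P'\in\overline{\mathcal M}\\ \theta(P)\theta(P')\le0}}\|R_P-R_{P'}\|_A,\qquad
\Gamma_A(P)=\sup_{w}\inf_{\substack{P'\in\mathcal M\\ \theta(P)\theta(P')<0}}\int D_{\rm KL}(P^s\|P'^s)\,w(ds),$$

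where $w$ ranges over probability measures on $A$.

A rule chooses protocols predictably from $A$, stops at time $\tau$, and returns a sign. It is *$\delta$-sound* if, for every $P\in\mathcal M$ with $\theta(P)\neq0$, it stops with the wrong sign with probability at most $\delta$.

**Theorem 1 (A: Identification and attainment).** Let $0<\delta<1/2$ and let $A$ be a library. For $P\in\mathcal M$ with $\theta(P)\ne0$, write $d=d_A(P)$.

(i) There is a $\delta$-sound rule such that, for every $P$ with $d>0$,

$$\mathbb E_P\tau\le \frac{C}{d^2}\Big(\log\frac1\delta+\log^2\frac ed\Big),\qquad C=C(J,W). \tag{1}$$

(ii) Suppose every outcome has probability at least $\eta$ under each $P^s$, $s\in A$, and $d\le\eta/(4J)$. Then $2d^2\le\Gamma_A(P)\le4J^2d^2/\eta$, and every $\delta$-sound rule has

$$\mathbb E_P\tau\ge\frac{\eta\,{\rm kl}(1-\delta,\delta)}{4J^2d^2}. \tag{2}$$

(iii) If $d=0$, no $\delta$-sound rule stops almost surely under $P$.

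(iv) For the full window, $d_W(P)>0$ always. The rule in (i) then terminates almost surely and is $\delta$-correct on all of $\mathcal M$.

Identification comes from positivity. For a signed measure $c$ on the library, with total variation $\|c\|$, put

$$h_c(z)=1-\int\frac{s}{s+z}\,c(ds). \tag{3}$$

Call $c$ a *certificate* if $h_c\ge0$ on $[0,\infty)$. Then $\int R_P(y,s)\,c(ds)$ is an observable lower bound on $P(Y=y)$ for every population. It is nearly exact when $h_c$ is small on the actual reluctances, and $\|c\|$ measures how much it amplifies noise. Since the score probabilities sum to one, good lower bounds on all of them determine the decision. Appendices B and C prove the theorem.

## 3 EXACT INFORMATION ORDER

Fix the conditional laws $G_y$ of $X$ given $Y=y$. A *local family* $P_\Delta$ has these conditional laws, score probabilities at least some $p_*>0$, and $\theta(P_\Delta)=\Delta\downarrow0$. Negative gaps follow by reflecting the scores.

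Put $E=[-s_+,-s_-]$. For compact $S\subset(0,\infty)$, let $\lambda_{S\cup E}$ be the equilibrium measure of $S\cup E$. This is the probability measure on that set minimizing $\iint\log|x-t|^{-1}\,d\lambda\,d\lambda$. Define

$$\omega(S)=\lambda_{S\cup E}(E)\in(0,1].$$

A law $G$ with compact support $S$ is *regular* if it has the Bernstein–Markov property: for every $\epsilon>0$ and every polynomial $p$,

$$\max_S|p|\le C_\epsilon\, e^{\epsilon\deg p}\int|p|\,dG. \tag{4}$$

This is equivalent to the usual $L^2$ form. It holds for finite supports, and for almost everywhere positive densities on finitely many intervals (Stahl & Totik, 1992, Chapters 3–4). We call $G$ *spread* on an interval $S$ if its support is $S$ and it dominates a positive multiple of Lebesgue measure there.

**Theorem 2 (B: Equilibrium law for the information order).** Suppose each $G_y$, $y>0$, has compact support $S_y\subset(0,\infty)$. Set

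$$\kappa=\max_{y>0}\frac{2}{\omega(S_y)}.$$

(i) Always, $\Gamma_W(P_\Delta)\ge\Delta^{\kappa+o(1)}$.

(ii) If these laws are regular, then

$$\boxed{\Gamma_W(P_\Delta)=\Delta^{\kappa+o(1)}.}$$

(iii) If each of them is finitely supported or spread on an interval, then $\Gamma_W(P_\Delta)\asymp\Delta^\kappa$.

(iv) Suppose all $G_y$, including $G_0$, are spread on one interval. Then $\mathbb E_{P_\Delta}\tau\ge C^{-1}\Delta^{-\kappa}\,{\rm kl}(1-\delta,\delta)$ for small $\Delta$, even for rules that are sound only among populations with the same law of $X$ as $P_\Delta$.

By Theorem 1, each order in (ii) and (iii) is both necessary and attained.

The lower bound on sample size rests on one inequality. For finitely supported $c$, the function $h_c$ is a ratio of monic polynomials with poles in $E$. This forces $\int\log|h_c|\,d\lambda_{S\cup E}\ge0$. A function of size $\Delta$ on $S$ must therefore reach size $\Delta^{-(1-\omega)/\omega}$ on $E$. Squared Blaschke products attain this growth and are nonnegative on the whole half-line. Validity for populations outside $S$ thus costs nothing in the exponent. Appendix D gives the proof.

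For $S=[x_-,x_+]$ the order is a ratio of elliptic integrals. Given $s_*\in[s_-,s_+)$, define

$$Q(t)=\big|(t+s_+)(t+s_*)(t-x_-)(t-x_+)\big|^{-1/2},\qquad I=\int_SQ,$$

$$\alpha_S(s_*)=\frac\pi I\int_{x_+}^\infty Q,\qquad \alpha_E(s_*)=\frac\pi I\int_{-\infty}^{-s_+}Q,\qquad \kappa(s_*)=2+2\frac{\alpha_E(s_*)}{\alpha_S(s_*)}. \tag{5}$$

Lemma 10 shows that $2/\omega(S)=\kappa(s_-)$. This has three consequences.

- The order is exactly four when $S$ and $W$ have equal length, because a reflection then exchanges $S$ and $E$.
- As $x_+\downarrow x_-$, the excess $\kappa-2$ has order $1/\log(1/(x_+-x_-))$. It therefore vanishes very slowly with the amount of heterogeneity.
- As $x_+\to\infty$, the order grows like $\sqrt{x_+}$. By continuity, every real order above two occurs.

### 3.1 Unbounded reluctance

The standard random-effects model has no finite information order.

**Proposition 3 (Gaussian random intercept).** If $\log X$ is Gaussian with variance $\Sigma>0$ under each $G_y$, then

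$$\log\log\frac1{\Gamma_W(P_\Delta)}\sim\sqrt{\frac\Sigma2\log\frac1\Delta}.$$

The sign is still identified, but every sound rule needs more than polynomially many samples.

## 4 EXACT PROTOCOL–HETEROGENEITY PHASE DIAGRAM

A platform may be able to maintain only a few prompts. Let $\Gamma^{[L]}(P)=\sup_{|A|\le L}\Gamma_A(P)$, where the library may be tailored to $P$.

**Theorem 4 (C: Protocol thresholds and trade-off).**

(i) Fix a library $A$ of $L$ protocols. Let $K\le\infty$ be the largest number of support points in $(0,\infty)$ of a law $G_y$ with $y>0$. If $L\ge2K$, then $\Gamma_A(P_\Delta)\asymp\Delta^2$. If $L<2K$, then $d_A(P_\Delta)=0$ for all small $\Delta$.

For the remaining parts, let every $G_y$, $y>0$, be spread on $S=[x_-,x_+]$, and put

$$g=\operatorname{arccosh}\frac{2s_++x_-+x_+}{x_+-x_-}.$$

(ii) The least size of a library with $d_A(P_\Delta)>0$ is $g^{-1}\log(1/\Delta)+O(1)$.

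(iii) The function $\alpha_S$ increases continuously and strictly from $\alpha_S(s_-)$ to $g$ on $[s_-,s_+)$. If $L/\log(1/\Delta)\to\ell>1/g$, then

$$\boxed{\Gamma^{[L]}(P_\Delta)=\Delta^{\kappa(s_*)+o(1)}.}$$

Here $s_*$ solves $\alpha_S(s_*)=1/\ell$ when $\ell<1/\alpha_S(s_-)$, and $s_*=s_-$ otherwise.

As $\ell$ grows from $1/g$ to $1/\alpha_S(s_-)$, the order falls continuously from infinity to $2/\omega(S)$. Further protocols leave it unchanged. The optimal order is approached by equally spaced quantiles of the density proportional to $Q(-s)$ on $[s_*,s_+]$. Scarce protocols should therefore be placed at the strong end of the window.

The converse must exclude every other placement. To do so, we replace the equilibrium measure by a charge whose density vanishes at $-s_*$. Its potential bounds the contribution of each protocol, wherever that protocol lies in $W$. Appendix E shows that this bound meets the construction.

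## 5 WHAT SETS THE INFORMATION ORDER?

| Reluctance given the score | Library | Information |
|---|---|---|
| $K\le\infty$ types | fixed, fewer than $2K$ protocols | zero at small gaps |
| $K<\infty$ types | at least $2K$ protocols | $\asymp\Delta^2$ |
| Spread on an interval | $\ell\log(1/\Delta)$ protocols, $\ell<1/g$ | zero at small gaps |
| Spread on an interval | best $\ell\log(1/\Delta)$ protocols, $\ell>1/g$ | $\Delta^{\kappa(s_*)+o(1)}$ |
| Regular on a compact set $S$ | full window | $\Delta^{2/\omega(S)+o(1)}$ |
| Log-normal | full window | positive, below every power |

Table 1: The rule of Theorem 1 attains every nonzero order, and is sound on all of $\mathcal M$ in every row.

The second row with $K=1$ contains the source's exactly valid model. Its quadratic lower bound is thus attained in order by any two protocols. The attaining rule stays sound if homogeneity or the exponential tilt fails. All rows include binary feedback.

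### 5.1 Scope and design implications

The model assumes independent annotators, logistic individual response, and a prompt that leaves the judgment unchanged. The radius $d_A(P)$ is also the size of a departure from this model that can hide the sign. A high order therefore means high sensitivity to these assumptions.

Equal sensitivity to the prompt is not needed for Theorem 1. For $0<\beta<1$, the function $s^\beta/(1+s^\beta)$ is the mixture of $s/(s+x)$ under the density of Lamperti (1958),

$$\frac{\sin\pi\beta}{\pi}\,\frac{x^{\beta-1}}{1+2x^\beta\cos\pi\beta+x^{2\beta}}.$$

Consider responses $\sigma(\beta a+q)$ with any joint law of $(Y,\beta,q)$ and $0<\beta\le1$. By this identity they are observationally equivalent to a member of $\mathcal M$ with the same decision. The equivalent reluctance is unbounded when $\beta<1$, so Theorem 2 does not give its rate.

We do not obtain the leading constant of the sample complexity, and we do not claim that the additive term in (1) is sharp. For compactly supported laws that are not regular, Theorem 2 gives only a one-sided bound.

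## A LITERATURE POSITIONING

| Earlier work | What it supplies | What is added here |
|---|---|---|
| Anonymous (2027) | Information order, intercept protocols, alias radii, and parametric lower bounds | Arbitrary heterogeneity, matching upper bounds, and noninteger orders |
| Alho (1990); Miao et al. (2021); Dutz et al. (2026) | Correction of nonresponse through callbacks or randomized incentives | The exact order under an unrestricted latent intercept |
| Chao (1987); Mao & Lindsay (2007) | One-sided bounds on unseen mass under arbitrary mixing | The rate at which such bounds close, and their use for a two-sided decision |
| Davezies et al. (2021) | Moment bounds in panel logit models, exponentially shrinking identified sets, and identification with at most $T/2$ types | The joint cost in noise and protocols. The count in Theorem 4(i) is the same classical moment argument. |
| Donoho & Liu (1991); Juditsky & Nemirovski (2009); Polyanskiy & Wu (2019) | Minimax risk as a modulus of continuity, evaluated in the last paper by complex analysis | Evaluation at each population, with soundness over an unrestricted class |
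| Grabovsky & Hovsepyan (2018); Demanet & Townsend (2019); Brown & Grabovsky (2024) | Worst-case power laws for extrapolation. The last paper poses a local problem for Laplace transforms and solves it exactly for one exponential. | The local exponent for the total mass of every regular measure, from its Stieltjes transform, and its dependence on the number of evaluation points |

The pilot-and-verification structure of our rule follows Karnin (2016). The device in Lemma 5 appears in Bloom et al. (2012). Placing zeros and poles by condenser measures is classical (Bagby, 1969; Saff & Totik, 1997).

## B THE ATTAINING RULE AND THE LOWER BOUND

This appendix proves Theorem 1(i)–(iii). By symmetry take $\theta(P)>0$.

The kernel $s/(s+x)$ is continuous on $W\times[0,\infty]$. Hence $P'\mapsto R_{P'}$ is affine and continuous from the weakly compact set $\overline{\mathcal M}$ to the supremum norm. The curves with $\theta(P')\le0$ therefore form a compact convex set.

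Each such curve is a uniform limit of curves from $\mathcal M$ with $\theta<0$. To see this, clip $X$ to $[1/n,n]$ and mix in mass $1/n$ at $(Y,X)=(0,1)$.

### B.1 Small sublibraries

**Lemma 5.** For each $k\ge1$ there is $A_k\subseteq A$ with $|A_k|\le Ck\log(k+1)$ such that

$$\|R_P-R_{P'}\|_A\le4\|R_P-R_{P'}\|_{A_k}+2^{-k}\qquad\text{for all }P,P'\in\overline{\mathcal M}.$$

*Proof.* Put $\rho=1-s_-/s_+$. Expand $x/(s+x)$ as a geometric series in $(s_+-s)/(s_++x)\in[0,\rho]$. This shows that each $R_P(y,\cdot)$ is within $\rho^n$ on $W$ of a polynomial of degree at most $n$.

Take the least $n$ with $10\rho^n\le2^{-k}$, and let $j=\lceil\log_2(n+1)\rceil$. If $|A|\le nj+1$, take $A_k=A$. Otherwise let $A_k$ consist of $nj+1$ points of $A$ maximizing the absolute Vandermonde determinant. By maximality, their Lagrange polynomials are bounded by one on $A$.

For $\deg p\le n$, interpolating $p^j$ gives

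$$\|p\|_A\le(nj+1)^{1/j}\|p\|_{A_k}\le4\|p\|_{A_k}.$$

A difference $f$ of two curves thus satisfies $\|f\|_A\le2\rho^n+4(\|f\|_{A_k}+2\rho^n)$. ∎

### B.2 Proof of Theorem 1(i)

Phase $k=1,2,\dots$ uses fresh samples and accuracy $\epsilon=2^{-k}$. Let $\mathcal C_\pm\subset\mathbb R^{\mathcal Y\times A_k}$ consist of the restrictions of $R_{P'}$ with $P'\in\overline{\mathcal M}$ and $\pm\theta(P')\le0$. For $\|c\|_1=1$, define the margin

$$m_\pm(c,r)=\langle c,r\rangle-\max_{r'\in\mathcal C_\pm}\langle c,r'\rangle.$$

It is 1-Lipschitz in $r$ for the supremum norm. If $r\notin\mathcal C_\pm$, its maximum over $c$ equals $\operatorname{dist}_\infty(r,\mathcal C_\pm)$.

1. **Pilot.** Query each $s\in A_k$ exactly $\lceil\frac12\epsilon^{-2}\log(40J|A_k|)\rceil$ times, obtaining frequencies $\widehat R$. For each sign, choose $c$ maximizing $m_\pm(c,\widehat R)$.
2. **Verification.** For each sign, repeat the following $\lceil2\epsilon^{-2}\log(20k^2/\delta)\rceil$ times. Draw $(y,s)$ with probability $|c_{y,s}|$, query $s$, and record $Z=\operatorname{sgn}(c_{y,s})\mathbf 1\{\text{the answer is }y\}$.
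3. **Stopping.** Return a sign if its average satisfies $\bar Z>\max_{r'\in\mathcal C_\pm}\langle c,r'\rangle+\epsilon$. Break ties arbitrarily.

Given the pilot, $Z\in[-1,1]$ has mean $\langle c,R_P\rangle$. By Hoeffding's inequality, a one-sided deviation of $\bar Z$ by $\epsilon$ has probability at most $\delta/(20k^2)$. Since $R_P\in\mathcal C_-$, a wrong answer requires such a deviation. Summing over $k$ proves soundness.

Let $k_0$ be the first phase with $21\epsilon\le d$. For $k\ge k_0$, Lemma 5 gives $\operatorname{dist}_\infty(R_P,\mathcal C_+)\ge5\epsilon$. With probability at least $19/20$, every pilot error is at most $\epsilon$. The vector $c$ chosen for the sign $+$ then has empirical margin at least $4\epsilon$ and true margin at least $3\epsilon$. Its verification passes with probability at least $19/20$. Each phase $k\ge k_0$ therefore stops with conditional probability at least $9/10$.

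Phase $k$ costs at most $C4^k(k^2+\log(1/\delta))$ samples. Hence

$$\mathbb E_P\tau\le C\sum_{k\ge1}10^{-(k-k_0)_+}\,4^k\big(k^2+\log(1/\delta)\big).$$

Since $2^{k_0}\le42/d$, this gives (1). ∎

### B.3 Proof of Theorem 1(ii) and (iii)

Take $P'\in\mathcal M$ with $\theta(P')<0$ and $d'=\|R_P-R_{P'}\|_A\le\eta/(2J)$. Answered probabilities differ by at most $d'$, and the probability of $\perp$ by at most $Jd'$. Bounding KL by chi-square gives

$$\sup_{s\in A}D_{\rm KL}(P^s\|P'^s)\le4J^2d'^2/\eta. \tag{6}$$

Suppose $\mathbb E_P\tau<\infty$. Apply the stopped change of measure (Kaufmann et al., 2016) at $\tau\wedge T$ to the event of returning $+$ by time $T$. Letting $T\to\infty$ gives

$$\mathbb E_P\tau\cdot\sup_{s\in A}D_{\rm KL}(P^s\|P'^s)\ge{\rm kl}(1-\delta,\delta). \tag{7}$$

Now let $d'\to d$. This proves (2) and the upper bound on $\Gamma_A$.

For the lower bound on $\Gamma_A$, assume $d>0$. Hahn–Banach separation gives signed measures $c_y$ on $A$, of combined total variation one, such that

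$$\sum_y\int(R_P-R_{P'})(y,s)\,c_y(ds)\ge d$$

for every alternative $P'$. Take $w=\sum_y|c_y|$. The inequalities of Pinsker and Jensen give

$$\int D_{\rm KL}(P^s\|P'^s)\,dw\ge2\Big(\int\max_y|R_P-R_{P'}|(y,s)\,dw\Big)^2\ge2d^2.$$

Finally let $d=0$. Transcripts of length $T$ under $P$ and $P'$ differ in total variation by at most $TJd'$, and $d'$ can be made arbitrarily small. Under $P$, a sound rule therefore returns $+$ with probability at most $\delta$. It also returns $-$ with probability at most $\delta$. So it stops with probability at most $2\delta<1$. ∎

## C CERTIFICATES AND THE CHARGE INEQUALITY

From now on $0<\Delta\le1/2$ and $\Lambda=\log(1/\Delta)$. Constants may depend on $W$ and on the fixed laws, but not on $\Delta$ or $c$. They do not depend on the library, except in Theorem 4(i).

For a finite signed measure $\nu$, write $R_\nu(s)=\int s/(s+x)\,\nu(dx)$. For a law $G$ on $(0,\infty)$, define the cost of hiding mass $\Delta$:

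$$e_A(G,\Delta)=\min\big\{\|R_G-R_\nu\|_A:\ \nu\ge0\text{ on }[0,\infty],\ \|\nu\|\le1-\Delta\big\}.$$

Taking $\nu=(1-\Delta)G$ shows that $e_A(G,\Delta)\le\Delta$.

### C.1 Reduction to one score

**Lemma 6.** Let $P\in\mathcal M$ have score probabilities $p(y)$ and conditional laws $G_y$, with $\theta(P)\ge\Delta$. Then

$$d_A(P)\ge\min_{y>0,\ p(y)>0}p(y)\,e_A(G_y,\Delta). \tag{8}$$

For a local family there are constants $C,C_*$ such that, for small $\Delta$, we have $d_A(P_\Delta)\le\min_{y>0}e_A(G_y,C_*\Delta)$ and

$$C^{-1}\min_{y>0}e_A(G_y,\Delta)^2\le\Gamma_A(P_\Delta)\le C\min_{y>0}e_A(G_y,C_*\Delta)^2. \tag{9}$$

*Proof.* Let $\theta(P')\le0$. Some $y>0$ with $p(y)>0$ has $P'(Y=y)\le(1-\Delta)p(y)$. Otherwise we would have $\mathbb E_{P'}Y>(1-\Delta)\mathbb E_PY\ge\bar y$. The measure $P'(Y=y,X\in\cdot)/p(y)$ is then feasible for $e_A(G_y,\Delta)$. This proves (8).

Let $C_*=1/(p_*\min_{y>0}y)$. For any $y>0$, replace $G_y$ by a minimizer for $e_A(G_y,C_*\Delta)$, and put the removed probability at $(Y,X)=(0,\infty)$. The mean falls by at least $\Delta$, and only the curve of score $y$ changes. This bounds $d_A$.

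Outcome probabilities in a local family are bounded below, uniformly in $s\in W$. Theorem 1(ii) now gives (9). ∎

### C.2 Certificates

Let $D=\widehat{\mathbb C}\setminus E$.

**Lemma 7.**

(a) If $c$ is a certificate on $A$ and $\int h_c\,dG\le\Delta/2$, then $e_A(G,\Delta)\ge\Delta/(2\|c\|)$.

(b) Let $0<M\le\infty$. Suppose every finitely supported signed measure $c$ on $A$ with $\int|h_c|\,dG<\Delta$ has $\|c\|\ge M$. Then there is a function $f$ with

$$|f|\le1,\qquad\int f\,dG\ge\Delta,\qquad\|R_{fG}\|_A\le\Delta/M.$$

In particular, $e_A(G,\Delta)\le\Delta/M$.

(c) Let $h$ be bounded and analytic on $D$, nonnegative on $[0,\infty)$, with $h(\infty)=1$. Then $h=h_c$ for a certificate $c$ on $W$ with $\|c\|\le C\sup_D|h|$.

*Proof.* (a) For every feasible $\nu$,

$$\int(R_G-R_\nu)\,dc=\int(1-h_c)\,dG-\int(1-h_c)\,d\nu\ge(1-\Delta/2)-(1-\Delta)=\Delta/2.$$

(b) Consider

$$F(f,c)=\int fh_c\,dG+\frac\Delta M\|c\|=\int f\,dG-\int R_{fG}\,dc+\frac\Delta M\|c\|.$$

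This is affine and continuous in $f$ on the weak-star compact unit ball of $L^\infty(G)$. It is convex in the finitely supported measure $c$. By hypothesis, $\max_fF(f,c)\ge\Delta$ for every $c$. The minimax theorem of Fan (1953) gives a single $f$ with $F(f,c)\ge\Delta$ for all $c$.

Taking $c=0$ gives $\int f\,dG\ge\Delta$. Taking large positive and negative multiples of point masses gives $\|R_{fG}\|_A\le\Delta/M$. The measure $(1-f)G$ is feasible for $e_A(G,\Delta)$.

(c) We have $h(\bar z)=\overline{h(z)}$. In Cauchy's formula, shrink the contour onto $E$. Boundary values exist almost everywhere by Fatou's theorem, and bounded convergence applies. The result is (3) with $c(ds)=(\pi s)^{-1}\operatorname{Im}h(-s+i0)\,ds$. ∎

Let $\xi$ map $D$ conformally onto the unit disk, defined by

$$\xi+\xi^{-1}=\frac{2(2z+s_-+s_+)}{s_+-s_-}.$$

Then $\xi(\infty)=0$. On $[0,\infty)$, the function $\xi$ is decreasing and at least $C^{-1}/(1+x)$.

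**Lemma 8.** If $G((x,\infty))\le\Delta/4$, then $\log(1/e_W(G,\Delta))\le C\sqrt{1+x}\,\Lambda$.

*Proof.* Put $\epsilon=\xi(x)$. With $T_n$ the Chebyshev polynomial, let

$$p(w)=T_n\Big(\frac{1+\epsilon-2w}{1-\epsilon}\Big)\Big/T_n\Big(\frac{1+\epsilon}{1-\epsilon}\Big).$$

Then $p(0)=1$ and $|p|\le1$ on $[0,1]$. Also $|p|\le2e^{-2n\sqrt\epsilon}$ on $[\epsilon,1]$. Bernstein's growth inequality gives $|p|\le6^n$ on the unit disk.

Take $h=p(\xi)^2$ and $n=\lceil\log(16/\Delta)/(4\sqrt\epsilon)\rceil$. Then $\int h\,dG\le\Delta/4+4e^{-4n\sqrt\epsilon}\le\Delta/2$. Apply Lemma 7(c) and (a). ∎

Every law on $(0,\infty)$ admits such an $x$. Lemma 8 and (8) therefore prove **Theorem 1(iv)**.

### C.3 The charge inequality

Write $v_\lambda(z)=\int\log|z-t|\,\lambda(dt)$ for the potential of a measure $\lambda$.

**Lemma 9.** Let $G$ have compact support $S\subset(0,\infty)$. Let $\lambda$ be a probability measure on $S\cup E$ whose restriction to $E$ has a density in $L^{3/2}$. Suppose

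$$\sup_Ev_\lambda-\inf_{\mathbb C}v_\lambda\le\beta<\infty.$$

If $c$ is supported on at most $L$ points of $W$ and $\int|h_c|\,dG<\Delta$, then

$$\int_S\log|h_c|\,d\lambda+\lambda(E)\log\|c\|\ge-\beta L-C. \tag{10}$$

If, in addition, $G$ is spread on the interval $S$ and $\lambda|_S$ has a density in $L^{3/2}$, then

$$\lambda(E)\log\|c\|\ge\lambda(S)\Lambda-\beta L-C. \tag{11}$$

The constants do not depend on $L$.

*Proof.* Write $h_c(z)=\prod_i(z-z_i)/\prod_i(z+s_i)$, where the $s_i$ are the support points of $c$. Both products have the same number of factors, at most $L$. Thus

$$\int\log|h_c|\,d\lambda=\sum_i\big(v_\lambda(z_i)-v_\lambda(-s_i)\big)\ge-\beta L. \tag{12}$$

Next, $\|c\|\ge\int(1-h_c)\,dG\ge1/2$. Boole's identity (see Loomis, 1946) states that, for positive $a_i$ and real $t_i$, the set $\{x\in\mathbb R:|\sum_ia_i/(x-t_i)|>r\}$ has length $2\sum_ia_i/r$. Apply it separately to the positive and negative residues of $h_c$. The set $\{|h_c-1|>r\}$ then has length at most $4s_+\|c\|/r$. Integrating in $r$ gives

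$$\int_E|h_c|^{3/4}\,dx\le C\|c\|^{3/4}.$$

Hölder's inequality with exponents $3$ and $3/2$ yields $\int_E|h_c|^{1/4}d\lambda\le C\|c\|^{1/4}$. By Jensen's inequality,

$$\int_E\log|h_c|\,d\lambda\le\lambda(E)\log\|c\|+C.$$

Together with (12), this proves (10).

In the spread case, $\int_S|h_c|\,dx\le C\Delta$. Hölder's inequality gives $\int_S|h_c|^{1/3}d\lambda\le C\Delta^{1/3}$. Jensen's inequality then bounds the integral in (10) by $-\lambda(S)\Lambda+C$, which proves (11). ∎

## D PROOFS OF THE INFORMATION ORDERS

We use the following standard facts (Ransford, 1995, Chapters 3–5). Here $\lambda=\lambda_{S\cup E}$.

- **(P1)** The potential $v_\lambda$ is at least $\log\operatorname{cap}(S\cup E)$ everywhere. Equality holds at every point of $E$, because an interval is regular for the Dirichlet problem.
- **(P2)** The measure $\lambda$ is harmonic measure at infinity for the complement of $S\cup E$. By domain monotonicity, $\lambda|_E$ is dominated by the arcsine law of $E$, whose density lies in $L^{3/2}$.
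- **(P3)** If compact sets decrease to a set of positive capacity, their equilibrium measures converge weakly to its equilibrium measure. Hence $\omega(S_n)\to\omega(S)$ when $S_n\downarrow S$.

We also use the *principle of descent*. Let $k$ be an upper semicontinuous kernel on a product of compact sets. If $x_n\to x$ and probability measures $\mu_n$ converge weakly to $\mu$, then $\limsup\int k(x_n,t)\,\mu_n(dt)\le\int k(x,t)\,\mu(dt)$.

By (9), it suffices to estimate $e_W(G,\Delta)$ for a single law $G$ with support $S$. Write $\omega=\omega(S)$.

### D.1 Proof of Theorem 2(i)

We show that $e_W(G,\Delta)\ge\Delta^{1/\omega+o(1)}$, using only that $G$ is carried by $S$. A small closed neighborhood of $S$ is a finite union of intervals. By (P3), we may assume that $S$ itself is such a union.

Let $u$ be continuous on the sphere, harmonic off $S\cup E$, equal to $1$ on $S$, and equal to $0$ on $E$. By (P2), $u(\infty)=1-\omega$. The function $u$ is superharmonic in $D$ and vanishes on its boundary. The Riesz decomposition therefore gives

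$$u(z)=-\gamma\int_S\log|b_t(z)|\,\mu(dt),\qquad b_t(z)=\frac{\xi(z)-\xi(t)}{1-\xi(t)\xi(z)},$$

for some $\gamma>0$ and some probability measure $\mu$ on $S$.

Choose points $t_{1,n},\dots,t_{n,n}\in S$ whose empirical measures converge to $\mu$. Put $B_n=\prod_ib_{t_{i,n}}$. Then $|B_n|\le1$ on $D$, and $B_n$ is real on $[0,\infty)$. Descent on $S$ and weak convergence at infinity give

$$\max_S|B_n|\le e^{-n/\gamma+o(n)},\qquad|B_n(\infty)|=e^{-n(1-\omega)/\gamma+o(n)}.$$

The function $h=B_n^2/B_n(\infty)^2$ meets the conditions of Lemma 7(c), and

$$\max_Sh\le e^{-2n\omega/\gamma+o(n)},\qquad\sup_D|h|\le e^{2n(1-\omega)/\gamma+o(n)}.$$

Fix $\epsilon>0$ and take $n=\lceil(1+\epsilon)\gamma\Lambda/(2\omega)\rceil$. For small $\Delta$ we have $h\le\Delta/2$ on $S$. Lemma 7(a) gives

$$e_W(G,\Delta)\ge\Delta^{1+(1+\epsilon)(1-\omega)/\omega+o(1)}.$$

Let $\epsilon\downarrow0$. ∎

### D.2 Proof of Theorem 2(ii)

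Let $c$ be finitely supported with $\int|h_c|\,dG<\Delta$. Put $T=\|c\|/\Delta\ge1$, $x_+=\max S$, and $\rho=x_+/(s_-+x_+)$.

Expand $s/(s+x)$ in powers of $(x_+-x)/(s+x_+)$. This gives a polynomial $p$ of degree at most $n$ with $|h_c-p|\le\|c\|\rho^n$ on $[0,x_+]$. Choose $n=\lceil\log T/\log(1/\rho)\rceil$. The error is then at most $\Delta$, so $\int|p|\,dG\le2\Delta$. By (4), for every $\epsilon>0$,

$$\max_S|h_c|\le C_\epsilon\Delta T^\epsilon.$$

By (P1) and (P2), Lemma 9 applies to $\lambda_{S\cup E}$ with $\beta=0$. Substituting in (10) gives

$$(\omega+\epsilon)\log T\ge\Lambda-C_\epsilon.$$

Lemma 7(b) now yields $e_W(G,\Delta)\le C_\epsilon\Delta^{1/(\omega+\epsilon)}$. Combine this with part (i). ∎

### D.3 Proof of Theorem 2(iii) and (iv)

A finite set carries no equilibrium charge, so $\omega=1$. In this case Appendix E.1 proves $e_W(G,\Delta)\asymp\Delta$.

Now let $G$ be spread on an interval $S$. Inequality (11) with $\beta=0$ gives $\|c\|\ge C^{-1}\Delta^{-(1-\omega)/\omega}$. By Lemma 7(b), some $f$ satisfies

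$$|f|\le1,\qquad\int f\,dG\ge\Delta,\qquad e_W(G,\Delta)\le\|R_{fG}\|_W\le C\Delta^{1/\omega}. \tag{13}$$

For the reverse bound, let $\varphi$ map $\widehat{\mathbb C}\setminus(S\cup E)$ conformally onto an annulus $1<|w|<\varrho$. Choose it so that $S$ corresponds to the inner circle and $\varphi(\infty)>0$. Uniqueness gives $\varphi(\bar z)=\overline{\varphi(z)}$. Since $\log|\varphi|=(1-u)\log\varrho$, we have $\varphi(\infty)=\varrho^\omega$.

The values of $\varphi$ on the two sides of $S$ are conjugate and unimodular. Hence $F_n=\varphi^n+\varphi^{-n}$ extends continuously, and so analytically, across $S$. It is real on $[0,\infty)$. The function $h=F_n^2/F_n(\infty)^2$ satisfies

$$\max_Sh\le4\varrho^{-2n\omega},\qquad\sup_D|h|\le4\varrho^{2n(1-\omega)}.$$

Take the least $n$ with $4\varrho^{-2n\omega}\le\Delta/2$. Lemma 7(c) and (a) give $e_W(G,\Delta)\ge C^{-1}\Delta^{1/\omega}$. This proves (iii).

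For (iv), let $U$ be the uniform law on the common interval. Choose $b>0$, independent of $\Delta$, with $P_\Delta(Y=y,X\in\cdot)\ge bU$ for $y=0,1$. Apply (13) to $U$ at gap $2\Delta/b$. Form $P'$ by moving the signed measure $bfU$ from score $1$ to score $0$.

Then $P'\in\mathcal M$ has the same law of $X$ as $P_\Delta$. Moreover, $\theta(P')\le-\Delta$ and $\|R_{P_\Delta}-R_{P'}\|_W\le C\Delta^{1/\omega}$. Inequalities (6) and (7) use soundness only at these two populations, and they give the claim. ∎

### D.4 Proof of Proposition 3

Lemma 8 applies with $\log x\sim\sqrt{2\Sigma\Lambda}$. It gives

$$\log\log(1/e_W(G,\Delta))\le(1+o(1))\sqrt{\Sigma\Lambda/2}.$$

Conversely, let $c$ satisfy $\int|h_c|\,dG<\Delta$. Put $w_0=1/(2s_+)$ and $n=\lceil\log_2(4\|c\|)\rceil\ge1$. Expanding $sw/(1+sw)$ gives a polynomial $p$ of degree at most $n$ with $p(0)=1$ and

$$|h_c(1/w)-p(w)|\le1/4\qquad(0\le w\le w_0).$$

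Markov's inequality bounds $|p'|$ by $(2n^2/w_0)\max|p|$ on $[0,w_0]$. So $|p|\ge1/2$ on a subinterval of length $w_0/(4n^2)$ adjoining a maximizer of $|p|$.

The right half of this subinterval lies in $[w_0/(8n^2),w_0]$, and there $|h_c(1/w)|\ge1/4$. The log-normal density of $1/X$ gives

$$\Delta>\int|h_c|\,dG\ge\exp\big(-2\log^2n/\Sigma-C\log n-C\big).$$

Hence $\log n\ge(1-o(1))\sqrt{\Sigma\Lambda/2}$, uniformly in $c$. Since $\|c\|\ge2^{n-3}$, Lemma 7(b) and (9) complete the proof. ∎

## E PROOF OF THE PROTOCOL PHASE DIAGRAM

Let $p$ be a real monic polynomial of degree $n$, and let $s_1,\dots,s_{2n}\in W$ be distinct. By partial fractions,

$$h(z)=\frac{p(z)^2}{\prod_{i=1}^{2n}(z+s_i)} \tag{14}$$

equals $h_c$ for a certificate $c$ on these protocols. Its norm is at most $1/s_-$ times the sum of the absolute residues of $h$.

### E.1 Proof of Theorem 4(i)

Suppose $G$ has $n\le L/2$ support points. Let $p$ vanish at them, and use any $2n$ protocols of $A$ in (14). Then $\int h\,dG=0$. Lemma 7(a) gives $C^{-1}\Delta\le e_A(G,\Delta)\le\Delta$.

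Now suppose $G$ has more than $L/2$ support points. Consider the convex cone of vectors

$$\big(\|\nu\|,R_\nu(s_1),\dots,R_\nu(s_L)\big),$$

where $\nu$ ranges over finite positive measures on $(0,\infty)$.

If the vector of $G$ were not interior, a supporting hyperplane would give a nonzero function $a_0+\sum_ia_is_i/(s_i+x)$ that is nonnegative on $(0,\infty)$ and has zero integral under $G$. Its numerator has degree at most $L$, yet it would have a double zero at every support point. This is impossible.

The vector is therefore interior, and its first coordinate can be lowered while the others stay fixed. Thus $e_A(G,\Delta)=0$ for small $\Delta$. Lemma 6 completes the proof. ∎

### E.2 Proof of Theorem 4(ii)

Let $\lambda_S$ be the arcsine law of $S$, and put $g_S=v_{\lambda_S}-\log\operatorname{cap}S$. This function is nonnegative and vanishes on $S$. For $s\in W$,

$$g_S(-s)=\operatorname{arccosh}\frac{2s+x_-+x_+}{x_+-x_-}\le g.$$

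Apply (11) with $\lambda=\lambda_S$ and $\beta=g$. A measure $c$ on $L$ protocols can have $\int|h_c|\,dG<C_*\Delta$ only if $gL\ge\Lambda-C$. For smaller $L$, Lemma 7(b) with $M=\infty$ and Lemma 6 give $d_A(P_\Delta)=0$ for every library.

Conversely, let $\phi$ be a real Möbius map with pole $-s_+$ that takes $S$ onto $[-1,1]$. Then $|\phi(\infty)|=\cosh g$. The function $T_n(\phi(z))^2/T_n(\phi(\infty))^2$ is at most $4e^{-2ng}$ on $S$. It has the form $p(z)^2/(z+s_+)^{2n}$ with $p$ monic.

Split the pole into $2n$ distinct points of $E$, close enough to $-s_+$ that the values on $S$ at most double. This gives a certificate of the form (14). Once $8e^{-2ng}\le\Delta/2$, Lemma 7(a) and (8) give $d_A(P_\Delta)>0$. Thus $2n=\Lambda/g+O(1)$ protocols suffice. ∎

### E.3 Two explicit potentials

Fix $s_*\in[s_-,s_+)$ and put $E_*=[-s_+,-s_*]$. We use the notation of (5).

**Lemma 10.**

(a) The density $Q/I$ defines probability measures $\mu_S$ on $S$ and $\mu_E$ on $E_*$. The function $V=v_{\mu_S}-v_{\mu_E}$ equals $-\alpha_S$ on $S$ and $\alpha_E$ on $E_*$.

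(b) The density $|t+s_*|Q(t)/\pi$ defines a probability measure $\lambda$ on $S\cup E_*$. It satisfies the conditions of Lemma 9, for the whole interval $E$, with

$$\beta=\lambda(S)\alpha_S-\lambda(E)\alpha_E. \tag{15}$$

(c) We have $\kappa(s_-)=2/\omega(S)$. Both $\alpha_S$ and $\kappa$ are continuous and strictly increasing in $s_*$. Their limits as $s_*\uparrow s_+$ are $g$ and $\infty$.

*Proof.* Let $f$ be the branch of

$$\big[(z+s_+)(z+s_*)(z-x_-)(z-x_+)\big]^{-1/2}$$

that is analytic off $S\cup E_*$ and asymptotic to $z^{-2}$. It equals $Q$ on the two unbounded real gaps and $-Q$ on $(-s_*,x_-)$. Its boundary values from above are $-iQ$ on $S$ and $iQ$ on $E_*$. Cauchy's formula gives

$$\frac\pi If(z)=\int\frac{(\mu_S-\mu_E)(dt)}{z-t},\qquad(z+s_*)f(z)=\int\frac{\lambda(dt)}{z-t}. \tag{16}$$

Comparing terms at infinity shows that $\mu_E$ and $\lambda$ have mass one.

All the densities lie in $L^{3/2}$, so the potentials are continuous. Their derivatives along the real axis are the real parts of the boundary values in (16). Both $V$ and $v_\lambda$ are therefore constant on $S$ and constant on $E_*$. Since $V(\infty)=0$, integrating $V'=\pi Q/I$ along the unbounded gaps proves (a).

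On $(-s_*,x_-)$ we have $v_\lambda'(t)=-(t+s_*)Q(t)<0$. Hence the maximum of $v_\lambda$ over $E$ is its value on $E_*$. This exceeds its value on $S$ by some $\beta>0$. Also, $v_\lambda$ is harmonic off $S\cup E_*$ and tends to $+\infty$ at infinity. By the minimum principle, its value on $S$ is its infimum over $\mathbb C$. Fubini's theorem now gives

$$-\beta=\int v_\lambda\,d(\mu_S-\mu_E)=\int V\,d\lambda=-\lambda(S)\alpha_S+\lambda(E)\alpha_E.$$

This proves (b).

For $s_*=s_-$, the function $u$ of Appendix D.1 equals $(\alpha_E-V)/(\alpha_S+\alpha_E)$. Evaluating at infinity gives $\omega(S)=\alpha_S/(\alpha_S+\alpha_E)$.

As $s_*$ increases, $Q$ increases on $(-\infty,-s_+)$ and decreases on $(x_+,\infty)$. So $\kappa$ increases strictly. It tends to infinity because the limiting singularity of $Q$ at $-s_+$ is not integrable.

Twice the logarithmic derivative of $\alpha_S$ is the $Q$-weighted mean of $1/(t+s_*)$ over $S$, minus its $Q$-weighted mean over $(x_+,\infty)$. This difference is positive. Finally, integrating $V$ against $\lambda_S$ gives $\alpha_S=\int g_S\,d\mu_E$, which tends to $g$ as $s_*\uparrow s_+$. ∎

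### E.4 Proof of Theorem 4(iii)

**No library does better.** If $\ell\ge1/\alpha_S(s_-)$, use $\Gamma^{[L]}\le\Gamma_W$ and Theorem 2(iii).

Otherwise $L=(1+o(1))\Lambda/\alpha_S$, where $\alpha_S=\alpha_S(s_*)$. Let $c$ be supported on at most $L$ points of $W$, with $\int|h_c|\,dG<C_*\Delta$. By (11) and (15),

$$\lambda(E)\log\|c\|\ge\Big(\lambda(S)-\frac{\beta}{\alpha_S}-o(1)\Big)\Lambda=\Big(\lambda(E)\frac{\alpha_E}{\alpha_S}-o(1)\Big)\Lambda.$$

The error term is uniform over libraries. Lemma 7(b) gives $e_A(G,C_*\Delta)\le\Delta^{1+\alpha_E/\alpha_S-o(1)}$. By (9), $\Gamma^{[L]}(P_\Delta)\le\Delta^{\kappa(s_*)-o(1)}$.

**The bound is attained.** Fix $s'\in(s_*,s_+)$, so that $\ell\alpha_S(s')>1$. For the rest of the proof, the objects of Lemma 10 are taken at $s'$.

Put $N=2n-1$. Let $\zeta_0<\dots<\zeta_N$ include the endpoints of $E_*$ and cut it into $N$ cells of equal $\mu_E$-mass. Set $q(z)=\prod_i(z-\zeta_i)$. Let $p$ be monic of degree $n$, with zeros in $S$ whose empirical measures converge to $\mu_S$. Then $h=p^2/q$ has the form (14), with protocols $-\zeta_i$.

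On $S$, the function $(2n)^{-1}\log q$ converges uniformly to $v_{\mu_E}$. Descent applied to $p$, together with Lemma 10(a), gives

$$\max_Sh\le e^{-2n\alpha_S+o(n)}. \tag{17}$$

To bound the residues, fix $i$. For each $j\ne i$, take the cell adjoining $\zeta_j$ on the side facing $\zeta_i$. Every $t$ in that cell satisfies $|t-\zeta_i|\le|\zeta_j-\zeta_i|$, and each cell is used exactly once. Therefore

$$\log|q'(\zeta_i)|=\sum_{j\ne i}\log|\zeta_j-\zeta_i|\ge Nv_{\mu_E}(\zeta_i).$$

On $E_*$, the function $n^{-1}\log|p|$ converges uniformly to $v_{\mu_S}$. So every residue $p(\zeta_i)^2/q'(\zeta_i)$ has modulus at most $e^{2n\alpha_E+o(n)}$. Summing the $2n$ residues gives

$$\|c\|\le e^{2n\alpha_E+o(n)}. \tag{18}$$

Choose $\epsilon>0$ with $1+\epsilon<\ell\alpha_S$, and take $n=\lceil(1+\epsilon)\Lambda/(2\alpha_S)\rceil$. For small $\Delta$ the library has $2n\le L$ protocols, and (17) gives $h\le\Delta/2$ on $S$. The same certificate serves every score $y>0$. Lemma 7(a), (18), and (9) yield

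$$\Gamma^{[L]}(P_\Delta)\ge\Delta^{2+2(1+\epsilon)\alpha_E(s')/\alpha_S(s')+o(1)}.$$

Let $\epsilon\downarrow0$ and then $s'\downarrow s_*$. Continuity of $\kappa$ completes the proof. ∎
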